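# Backlog as Critic: Approaching the Boundary of the Coordinated-Beamforming SINR Region Without Inter-Cell Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether cell controllers trained on local rewards must exchange critics in order to coordinate. We let each controller's virtual-queue backlog set its transmit level in decibels, and we charge it a small amount $\mu$ per unit of backlog. The analysis uses mean queue dynamics and exact local sensitivities. For ergodic rates with private scheduling and beamforming actors, we prove that every stable first-order equilibrium satisfies, up to $\mu$, the fixed-point conditions of full-information interference pricing for some positive cell weights. If the power budgets are slack, equal weights work on average over cells. For a fixed schedule, with fixed channels or the massive-MIMO hardening bound, the guarantee is global. No centralized design with the same precoder classes and per-base-station budgets raises every signal-to-interference-plus-noise ratio (SINR) by a factor $e^\theta/(1-\mu)$, where $\theta$ is a freely chosen budget margin. This factor is independent of network size, topology, antenna count and noise level. If precoder norms are bounded and every pair of streams leaks in both directions, a message-free procedure attains every SINR requirement that is centrally feasible with a small margin. Its number of sweeps is polynomial in the inverse margin and an inverse coupling constant. Under one-way interference, no message-free procedure has this guarantee.

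**Index Terms**—Coordinated beamforming, massive MIMO, multi-agent learning, virtual queues, interference pricing, M-matrices.

## I. Introduction

In a disaggregated radio access network, neighboring base stations (BSs) may run unrelated controllers. Each controller sees the rates of its own users but not the damage it does elsewhere. The usual remedy is to send the missing information as prices, channel estimates or model parameters.

FedCritic-MIMO, by Farajzadeh and Erol-Kantarci [1], takes the last route. Its actors are private and use local rewards. Quality of service (QoS) is represented by virtual queues, and critic parameters are gossiped with weights derived from interference shares. The reported seven-cell experiment exchanges about 2.65 Gbit. The accompanying theory treats a frozen critic regression and explicitly leaves open the quality of the resulting resource allocation.

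We take up the question behind that architecture: when does an actor trained on its own reward make the decisions that the network needs? Two ingredients of [1], virtual queues and interference coupling, suffice if they are connected differently.

Suppose that backlog controls transmit power. A controller that harms a neighbor then increases the neighbor's backlog, hence its power, and finally its own backlog. We call this returning effect the *echo*. A controller that pushes its own target until the echo is strong has paid for almost all of its marginal harm. Its local critic can then replace a centralized one.

### A. Related Work

*1) Federated and Decentralized Critics:* Networked actor–critic methods obtain the team gradient through consensus [2] or through critics of nearby agents [3]. Like [1], they communicate throughout training.

*2) Pricing and Coordinated Beamforming:* Interference-pricing algorithms exchange marginal harms and let each transmitter solve a priced local problem [4], [5]. Optimal SINR assignment can be obtained from broadcast load variables [6]. Coordinated beamforming is solved globally by uplink–downlink duality [7], [8], also under information constraints and the hardening bound [9]. Distributed versions use backhaul or a reciprocal uplink. Large-system methods reduce the exchange to channel statistics [10], [11]. In the one-shot beamforming game, selfish transmitters use maximum-ratio beams, which can be very inefficient [12].

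*3) Control Without Messages:* Local power control meets feasible SINR targets when the beams are fixed [13], [14]. Randomized exploration gives message-free scheduling [15] and utility maximization [16], [17] over finite action sets, with asymptotic guarantees.

The reaction of other links has been used for admission control [18], for learning the null space of a cross channel [19], and by a foresighted player [20]. The link between Pareto efficiency and a critical matrix of marginal externalities appears in [6] and [21]. Minimizing one's own echo resembles the buck-passing game on Markov chains [22].

*4) Positioning of This Work:* Target tracking, probing and duality certificates come from the works above. Lemma 1 is a form of the classical path-product inequality [24]. Our contribution is to show that the private critics of all controllers combine into one network-wide certificate, although each critic prices interference differently. To our knowledge, no published method gives a comparable global guarantee for beamforming under per-BS budgets without messages, reciprocity or cross-channel knowledge.

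### B. Contributions

All results use the mean queue dynamics and the first-order equilibria of Section III.

- For ergodic rates and arbitrary actor classes closed under mixing, equilibria are approximate fixed points of exact interference pricing (Theorem 1). Sum rate is an admissible utility.
- For a fixed schedule and convex precoder classes, every equilibrium is close to the outer boundary of the centralized fixed-channel or hardening SINR region (Theorem 2).
- Under two-way leakage and bounded precoder norms, a message-free procedure with exact measurements attains every QoS vector that is feasible with a small margin (Theorem 3). The leakage condition cannot simply be dropped (Proposition 2).

## II. System Model

### A. Network Setting and Channel Modeling

There are $N$ BSs and $K$ subcarriers. BS $b$ has $L_b$ antennas, a set $\mathcal M_b$ of single-antenna users and a budget $P_b^{\max}$. Channels are stationary with finite fourth moments, which covers the correlated Gauss–Markov fading of [1]. Noise powers $\sigma$ are positive, logarithms are natural, and vector inequalities are componentwise. We use two models.

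*Model C (cells, ergodic rates).* An actor $\pi_b$ is a randomized map from local channel state information (CSI) to a schedule, unit-norm beams, and power fractions summing to at most one. It belongs to a private class $\Pi_b$ that is closed under mixing by a private coin. Any local restriction, such as a stream limit, is allowed.

The fractions are multiplied by $P_b^{\max}e^{x_b}$, so $x_b\le0$ ensures the per-slot budget. At $x=0$, let $S_{mk}$ be the useful power of user $m$ on subcarrier $k$, and let $Y_{mka}$ be the interference it receives from BS $a$. For $m\in\mathcal M_b$,

$$
I_{mk}=\sigma_m+\sum_a e^{x_a}Y_{mka},\qquad
R_m=\sum_k\mathbb E\log\Big(1+\frac{e^{x_b}S_{mk}}{I_{mk}}\Big).
\tag{1}
$$

We consider operating points with all $R_m>0$.

*Model S (streams, fixed schedule).* There are $n$ streams, and stream $u$ is sent by BS $b(u)$. Its precoder is $\sqrt{S_u}\,\mathbf v_u$, where $S_u=e^{x_u}$. Let $\mathbf h_{ju}$ be the channel from $b(u)$ to the receiver of stream $j$, taken as zero for streams on different subcarriers.

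The *shape* $\mathbf v_u$ is a function of the CSI at $b(u)$, normalized by $\mathbb E[\mathbf h_{uu}^H\mathbf v_u]=1$. It belongs to a convex class $\Pi_u$ on which the following convex quadratics are finite:

$$
g_{ju}(\mathbf v)=\mathbb E|\mathbf h_{ju}^H\mathbf v|^2\ \ (j\ne u),\qquad
g_{uu}(\mathbf v)=\operatorname{Var}(\mathbf h_{uu}^H\mathbf v),\qquad
\rho_u(\mathbf v)=\mathbb E\|\mathbf v\|^2 .
$$

The interference, the hardening-bound SINR and the mean BS power are

$$
I_j=\sigma_j+\sum_u g_{ju}S_u,\qquad
\gamma_j=\frac{S_j}{I_j},\qquad
P_b=\sum_{u:\,b(u)=b}\rho_uS_u .
\tag{2}
$$

With fixed channels and deterministic shapes, (2) is the usual coordinated-beamforming model.

### B. Optimization Problem Formulation

In Model S, the benchmark is the centralized region $\mathcal R$. It consists of the SINR vectors of all choices of admissible shapes and positive levels with $P_b\le P_b^{\max}$ for every $b$.

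In Model C, cell $b$ has utility $\Psi_b=\sum_{m\in\mathcal M_b}V_m(R_m)$. Each $V_m$ is increasing, concave and continuously differentiable on $(0,\infty)$, and

$$
c_b:=\sum_{m\in\mathcal M_b}\sup_{R>0}V_m'(R)\min\{K,R\}<\infty .
$$

An example is sum rate with a QoS penalty of strength $\Lambda\ge0$:

$$
V_m'(R)=1+\Lambda\,(R_m^{\min}/R-1)_+ .
\tag{3}
$$

Maximizing $\sum_b w_b\Psi_b$ is nonconvex. We use the benchmark that pricing algorithms pursue with full information [4], [5].

Let $\lambda_{mk}=1/I_{mk}-1/(I_{mk}+e^{x_a}S_{mk})$ be the instantaneous interference price of user $m\in\mathcal M_a$. A *modification* by BS $b$ draws a second action from its CSI, its current action and private coins, so that the resulting actor lies in $\Pi_b$. Write $R_m'$ and $Y'_{mkb}$ for the quantities under that action. The *priced gain* is

$$
\Gamma_b(w)=\sup\Big\{w_b\sum_{m\in\mathcal M_b}V_m'\,(R_m'-R_m)
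-\sum_{a\ne b}w_a\sum_{m\in\mathcal M_a}V_m'\sum_k\mathbb E\big[\lambda_{mk}e^{x_b}(Y'_{mkb}-Y_{mkb})\big]\Big\},
\tag{4}
$$

where $V_m'$ is evaluated at the current rate. The supremum is over all modifications, including discrete changes of schedule. At an exact fixed point of interference pricing, $\Gamma_b=0$.

## III. Reformulation as a Backlog Game

### A. Game Definition

Fix $\mu,\theta\in(0,1)$ and put $\phi(z)=(z+\theta)_+^2/(2\theta)$. The players are the cells in Model C and the streams in Model S. Their *scores* are, respectively,

$$
F_b=\Psi_b-c_b\phi(x_b),\qquad
F_u=\log\gamma_u-\phi\big(\log(P_{b(u)}/P_{b(u)}^{\max})\big).
\tag{5}
$$

Each score is available at the player's own BS. The penalty vanishes until that BS is within a factor $e^\theta$ of its budget.

Player $i$ chooses a target $r_i$ and a policy $\pi_i\in\Pi_i$, which is an actor or a shape. Its level $x_i$ is a signed virtual queue with mean dynamics

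$$
\dot x_i=r_i-F_i(x,\pi).
\tag{6}
$$

Its local reward is $F_i-\mu x_i$.

### B. Interference-Coupled Structure

The Jacobian $J=\partial F/\partial x$ has nonpositive off-diagonal entries. We call a rest point of (6) *stable* if all eigenvalues of $J$ have positive real part. This means that $J$ is a nonsingular M-matrix.

We use the following facts for matrices with nonpositive off-diagonal entries [23, Ch. 6]:

- Being a nonsingular M-matrix is equivalent to having a nonnegative inverse. It is also equivalent to $Jy>0$ for some $y\ge0$.
- The property passes to transposes and principal submatrices.
- For $J=\mathrm{Id}-M$ with $M\ge0$, it holds exactly when $M$ has spectral radius below one.

Throughout, $G=J^{-1}$.

### C. Decentralized Control Objective

Near a stable point, the settled backlog $X(r,\pi)$ solves $F(X,\pi)=r$. The long-run reward $r_i-\mu X_i(r,\pi)$ is the *local critic* of player $i$.

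Let $D_i$ denote the derivative along the segment from $\pi_i$ to an alternative policy. Implicit differentiation gives $\partial X/\partial r=G$ and $D_iX=-G\,D_iF$. An *equilibrium* is a stable point at which no player can improve its critic to first order:

$$
G_{ii}=\frac1\mu,\qquad
\sum_jG_{ij}\,D_iF_j\le0\quad\text{for every alternative in }\Pi_i .
\tag{7}
$$

These are the rest points of exact local policy-gradient learning that is slow relative to the queues.

## IV. Proposed Message-Free Critic Learning

### A. Design Rationale

By (7), player $i$ acts as if it valued the score of player $j$ at $G_{ij}/G_{ii}$ times its own. Different players use different valuations. The next lemma compares all of them with a single weight vector.

**Lemma 1 (Common weights).** *Let $J$ be a nonsingular M-matrix and let $w^TJ\ge0$. Then, for all $i$ and $j$,*

$$
w_i\frac{G_{ij}}{G_{ii}}\le w_j .
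\tag{8}
$$

*Moreover, for every vector $w$,*

$$
\xi_i(w):=\sum_{j\ne i}\Big(w_j-w_i\frac{G_{ij}}{G_{ii}}\Big)|J_{ji}|
=\frac{w_i}{G_{ii}}-(w^TJ)_i .
\tag{9}
$$

*Proof:* See Appendix A.

The quantity $\xi_i$ is the marginal harm that player $i$ causes but does not feel. At an equilibrium with $w^TJ\ge0$, it is at most $\mu w_i$. No spectral gap enters this bound.

### B. Budgets and Existence

**Proposition 1.** *Every stable point satisfies all power budgets. An equilibrium exists in each of the following cases.*

1. *In Model C, each $\Pi_b$ consists of the mixtures of finitely many actors, each of which gives every user of the cell a positive rate, and $\liminf_{R\downarrow0}RV_m'(R)>\mu$ for every $m$.*
2. *In Model S, each $\Pi_u$ is nonempty, compact and finite-dimensional.*

*Proof:* See Appendix B.

For (3), the condition on $V_m$ reads $\Lambda R_m^{\min}>\mu$.

### C. Local Critics as Interference Prices

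Put $\mathcal L_w=\sum_aw_aF_a$. Its derivative in $x_b$ is that of $\sum_aw_a\Psi_a$ minus a nonnegative budget multiplier. The multiplier vanishes unless $x_b>-\theta$.

**Theorem 1.** *Every equilibrium of Model C has the following properties.*

*(a) The weights $w=G^T\mathbf 1$ are positive, and for every BS $b$,*

$$
\Gamma_b(w)\le\mu w_b,\qquad
0\le\frac{\partial\mathcal L_w}{\partial x_b}\le\mu w_b .
$$

*(b) If $x_b\le-\theta$ for all $b$, then equal weights satisfy*

$$
\frac1N\sum_b\Gamma_b(\mathbf 1)\le\mu,\qquad
\frac1N\sum_b\Big|\frac{\partial\mathcal L_{\mathbf 1}}{\partial x_b}\Big|\le2\mu .
$$

*(c) Suppose that, for some $C\ge1$, $e^{x_b}Y_{mkb}\le(1-1/C)I_{mk}$ almost surely whenever $m\notin\mathcal M_b$. Then the bounds on $\Gamma_b$ in (a) and (b), multiplied by $C$, also hold for the exact gain*

$$
\sup_{\pi_b'\in\Pi_b}\mathcal L_w(x,\pi_b',\pi_{-b})-\mathcal L_w(x,\pi).
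$$

*Proof:* See Appendix C.

**Remark 1.** Theorem 1 allows a cell to replace its whole actor, but it does not bound the gain from joint changes by several cells. When budgets are active, the network determines the weights, and they need not be equal.

### D. Global Guarantee for Beamforming

Fix a stable point of Model S, and write $\phi_b'=\phi'(\log(P_b/P_b^{\max}))$. With the levels, interference and powers frozen at this point, define

$$
\ell_{ju}(\mathbf v)=\frac{S_ug_{ju}(\mathbf v)}{I_j}
+\mathbb 1\{b(j)=b(u)\}\,\phi'_{b(u)}\frac{S_u\rho_u(\mathbf v)}{P_{b(u)}} .
\tag{10}
$$

Then $J=\mathrm{Id}-M$ with $M_{ju}=\ell_{ju}(\mathbf v_u)$. The first term of (10) is a stream-level version of the interference share from which [1] builds its gossip weights.

The *echo* of a candidate shape is the convex quadratic

$$
\mathcal E_u(\mathbf v)=\frac1{G_{uu}}\sum_jG_{uj}\,\ell_{ju}(\mathbf v).
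\tag{11}
$$

It can be measured locally. Player $u$ sends a weak test signal of shape $\mathbf v$ and level $\zeta S_u$, whose known coherent part its own receiver removes. To first order, its settled backlog rises by $\zeta G_{uu}\mathcal E_u(\mathbf v)$. Raising its target by $\zeta$ instead raises the backlog by $\zeta G_{uu}$. The echo is the ratio of these two responses.

**Theorem 2.** *Every equilibrium of Model S satisfies*

$$
\mathcal E_u(\mathbf v)\ge1-\mu\qquad\text{for all }u\text{ and all }\mathbf v\in\Pi_u .
\tag{12}
$$

*Let $\gamma$ be the SINR vector of any stable point satisfying (12), and let $\gamma'\in\mathcal R$.*

*(a) For every stream $i$, some stream $j$ with $G_{ij}>0$ has*

$$
\gamma_j'<\frac{e^\theta}{1-\mu}\,\gamma_j .
$$

*In particular, $\gamma\in\mathcal R$, but no point of $\mathcal R$ dominates $e^\theta\gamma/(1-\mu)$.*

*(b) Suppose also that $\gamma_i\gamma_jg_{ij}g_{ji}\ge\kappa$ for some $\kappa\in(0,1]$, all $i\ne j$ and all admissible shapes. If $\gamma'\ge\gamma$, then for every $i$,*

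$$
\gamma_i\ge\Big(1-\frac{3(\mu+\theta)}{\kappa^2}\Big)\gamma_i' .
$$

*Proof:* See Appendix D.

The competing design may change all beams and powers at once. The condition $G_{ij}>0$ means that $j=i$ or that $j$ affects $i$ through a chain of positive entries of $M$. Part (a) therefore applies separately to each stream together with the streams that affect it.

### E. Training Procedure

Let $\gamma^{\min}$ be the required SINRs. Training starts from a stable point with targets $r^0\le\log\gamma^{\min}$. Such a point exists at low enough power. The queues settle by the discrete form of (6),

$$
x\leftarrow x+r-F(x,\pi).
\tag{13}
$$

**Assumption 1.** There is $\kappa\in(0,1]$ such that, for all admissible shapes:

- (A1) $e^{r_i^0+r_j^0}g_{ij}g_{ji}\ge\kappa$ for all $i\ne j$.
- (A2) $\kappa\,\rho_u(\mathbf v')\le\rho_u(\mathbf v)$ for all $u$ and all $\mathbf v,\mathbf v'\in\Pi_u$.

Condition (A1) holds for some $\kappa$ if all streams share one band and every channel has a zero-mean estimation error that is independent of the CSI and has positive definite covariance. Indeed, $g_{ju}$ is then at least a constant times $\rho_u$, and $\rho_u\ge1/\mathbb E\|\mathbf h_{uu}\|^2$.

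Condition (A2) holds for some $\kappa$ after restricting to $\rho_u\le P^{\max}_{b(u)}/(\gamma_u^{\min}\sigma_u)$. This removes no design that meets the requirements.

Set

$$
t=\frac{\mu\theta\kappa^3}{24},\qquad
\delta=\frac{\mu^2\theta\kappa^4}{100},\qquad
T=\Big\lceil\frac{\max_u(\log\gamma_u^{\min}-r_u^0)}{\delta}\Big\rceil .
$$

**Algorithm 1: Message-Free Coordinated Beamforming.** Repeat the following sweep $T$ times.

1. Each stream $u$ in turn measures $\mathcal E_u$. If some $\mathbf v'\in\Pi_u$ has $\mathcal E_u(\mathbf v')\le1-\mu$, it makes the *move* $\mathbf v_u\leftarrow(1-t)\mathbf v_u+t\mathbf v'$, and the queues settle. The choice $\mathbf v'=\mathbf v_u$ counts as a move when it qualifies.
2. Every stream sets $r_u\leftarrow\min\{r_u+\delta,\log\gamma_u^{\min}\}$, and the queues settle.

**Theorem 3.** *In Model S, let Assumption 1 hold, and let measurements and settling be exact. Suppose that some $\gamma'\in\mathcal R$ satisfies*

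$$
\gamma'\ge\frac{e^{3\theta/2}}{1-\mu}\,\gamma^{\min}.
$$

*Then every settling phase of Algorithm 1 converges to a stable point within the budgets. After $T$ sweeps, $\gamma\ge\gamma^{\min}$.*

*Proof:* See Appendix E.

**Remark 2.** Theorem 3 counts sweeps, not channel samples. We do not analyze sampling noise, convergence of learning in Model C, or the training algorithm of [1]. Equilibria are defined by first-order conditions and need not resist large deviations.

### F. Communication Overhead

No bits are exchanged between BSs. Algorithm 1 needs preconfigured constants, a preconfigured turn order, and each user's reports to its own BS. For fixed channels, $\mathcal E_u$ is a Hermitian form in $L_{b(u)}$ variables. It is therefore determined by $L_{b(u)}^2$ test signals and one target perturbation, without estimating any cross channel.

## V. Analytical Examples

### A. Comparison with One-Shot Selfish Beamforming

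Take two cells with one user each, fixed channels, unrestricted beams and budgets $P$. Suppose that each BS's direct and cross channels are neither parallel nor orthogonal.

In the one-shot game both BSs use maximum-ratio beams, and both SINRs stay bounded as $P\to\infty$ [12]. Zero forcing gives both users SINRs of order $P$. The common improvement factor available to a central controller is thus unbounded. At every equilibrium of the backlog game, that factor is below $e^\theta/(1-\mu)$ for every $P$.

### B. One-Way Interference

**Proposition 2.** *For every $\Omega>1$ there are a three-cell network with fixed channels and two QoS vectors, each centrally feasible with margin $\Omega$, with the following property. Suppose that each BS sees only its outgoing channels, its own requirement and its own user's received signal. Then any beamforming procedure fails on one of the two vectors with probability at least $1/2$.*

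*Proof:* See Appendix F.

## VI. Conclusion

When backlog sets transmit power and carries a small charge, a controller's own critic accounts for almost all of its marginal harm at equilibrium. For general actors under fading, this gives approximate fixed points of interference pricing. For beamforming with a fixed schedule, it gives a global guarantee under per-BS budgets. With two-way leakage and bounded precoder norms, it also gives a finite message-free procedure for QoS vectors that are feasible with a small margin. Sample complexity with noisy queues and convergence with learned schedules remain open.

## Appendix A: Proof of Lemma 1

Define $y_j=w_j-w_iG_{ij}/G_{ii}$. Then $y_i=0$. Since $GJ=\mathrm{Id}$,

$$
(y^TJ)_j=(w^TJ)_j-\frac{w_i}{G_{ii}}\mathbb 1\{j=i\}.
$$

Taking $j=i$ and using $J_{ji}\le0$ for $j\ne i$ gives (9).

Now suppose $w^TJ\ge0$. Let $J_{-i}$ be $J$ without row and column $i$. The remaining coordinates give $y_{-i}^TJ_{-i}\ge0$. Since $J_{-i}^{-1}\ge0$, we obtain $y\ge0$, which is (8). ∎

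## Appendix B: Proof of Proposition 1

*Budgets.* In Model C, the inequality $s/(1+s)\le\min\{1,\log(1+s)\}$ gives $\partial R_m/\partial x_b\le\min\{K,R_m\}$ for $m\in\mathcal M_b$. Hence $0<J_{bb}\le c_b(1-\phi'(x_b))$, which forces $x_b<0$.

In Model S, the block of $M$ belonging to BS $b$ dominates the rank-one matrix with entries $\phi_b'S_u\rho_u/P_b$. That matrix has eigenvalue $\phi_b'$. Stability therefore gives $\phi_b'<1$. Thus $P_b<P_b^{\max}$, and the penalty in (5) is below $\theta/2$.

*An auxiliary diagonal.* Let $A\ge0$ have zero diagonal. For positive diagonal $\Delta$ such that $\Delta-A$ is a nonsingular M-matrix, consider

$$
\log\det(\Delta-A)-\frac{\operatorname{tr}\Delta}{\mu}
=\sum_i\Big(\log\Delta_i-\frac{\Delta_i}\mu\Big)-\sum_{k\ge1}\frac{\operatorname{tr}\big[(\Delta^{-1}A)^k\big]}{k}.
$$

Each trace is a nonnegative combination of products of negative powers of the $\Delta_i$, so it is convex. The series converges exactly on the stated domain, which is therefore convex.

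The function has a negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. It has a unique maximizer $\Delta(A)$, which is continuous in $A$ by the implicit function theorem. At the maximizer, $\widehat G=(\Delta(A)-A)^{-1}$ has diagonal entries $1/\mu$. The diagonal of $\widehat G(\Delta-A)=\mathrm{Id}$ then gives

$$
\Delta_i=\mu+\mu\sum_j\widehat G_{ij}A_{ji}.
\tag{14}
$$

*Behavior at extreme levels.* Let $A(x,\pi)$ be minus the off-diagonal part of $J$. There is $\bar X$ such that the following hold uniformly over policies and over $x\le\bar X\mathbf 1$:

1. $J_{ii}\le0$ when $x_i=\bar X$.
2. $A_{ji}=O(e^{x_i})$.
3. $\liminf_{x_i\to-\infty}J_{ii}>\mu$.

In Model S, properties 2 and 3 follow from (10), because $\phi_b'/P_b$ is bounded and $J_{ii}\to1$. For property 1, a stream at the highest level uses a fraction of its BS's power that is bounded below, while $\phi'_b\to\infty$ as $\bar X\to\infty$.

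In Model C, take $\bar X=0$, which gives property 1. For $m\in\mathcal M_a$, the rate $R_m$ lies between two positive constants times $e^{x_a}$. The lower bound uses $\log(1+e^{x_a}s)\ge e^{x_a}\log(1+s)$ and the finite number of basic actors. Hence $V_m'=O(e^{-x_a})$. Since $\lambda_{mk}\le e^{x_a}S_{mk}/\sigma_m^2$, the fourth-moment bound gives property 2. It also gives $\partial R_m/\partial x_a=R_m-O(e^{2x_a})$, from which property 3 follows.

*Fixed point.* On the product of the box $-X\le x_i\le\bar X$ and the policy classes, consider the continuous field with components

$$
J_{ii}-\Delta_i(A),\qquad \sum_j\widehat G_{ij}\nabla_{\pi_i}F_j .
$$

By Brouwer's theorem, the map that adds this field and projects back has a fixed point.

The matrices $A$ lie in a bounded set independent of $X$, so the matrices $\widehat G$ do too. By (14), $\mu\le\Delta_i\le\mu+O(e^{x_i})$. For large $X$, the first component therefore points strictly inward on both faces of the box, and so it vanishes at the fixed point.

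Thus $J=\Delta(A)-A$ and $G=\widehat G$. The projection condition in $\pi_i$ gives the inequality in (7). Setting $r=F(x,\pi)$ yields an equilibrium. ∎

## Appendix C: Proof of Theorem 1

Fix $b$ and $w>0$, and put $\tilde w_a=w_bG_{ba}/G_{bb}$. Suppose that $\tilde w\le w$.

Fix a modification by BS $b$. Rates are affine under mixing, so

$$
D_bF_a=\sum_{m\in\mathcal M_a}V_m'\,(R_m'-R_m).
$$

For $a\ne b$, define

$$
H_a=\sum_{m\in\mathcal M_a}V_m'\sum_k\mathbb E[\lambda_{mk}e^{x_b}Y'_{mkb}]\ge0 .
$$

The same expression with $Y$ in place of $Y'$ equals $|J_{ab}|$. Since $\log(1+S/I)$ is convex in $I$, its tangent inequality gives $D_bF_a\ge|J_{ab}|-H_a$. Combining this with (7),

$$
w_bD_bF_b+\sum_{a\ne b}\tilde w_a(|J_{ab}|-H_a)\le0 .
$$

The expression inside (4) is this left side with $w_a$ in place of $\tilde w_a$. Since $H_a\ge0$ and $w\ge\tilde w$,

$$
\Gamma_b(w)\le\xi_b(w)=\mu w_b-(w^TJ)_b,\qquad \xi_b(w)\ge0 .
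\tag{15}
$$

(a) For $w=G^T\mathbf 1$, we have $w>0$ and $w^TJ=\mathbf 1^T$. Lemma 1 gives $\tilde w\le w$. Since $\partial\mathcal L_w/\partial x_b=(w^TJ)_b$, both claims follow from (15).

(b) Here $\phi'(x_a)=0$ for all $a$, so

$$
(J\mathbf 1)_a=\sum_{m\in\mathcal M_a}V_m'\sum_k\mathbb E[\lambda_{mk}\sigma_m]\ge0 .
$$

Lemma 1 applied to $J^T$ gives $G_{ba}\le G_{aa}=1/\mu=G_{bb}$. Hence (15) holds with $w=\mathbf 1$. Summing over $b$,

$$
\sum_b\xi_b=\mu N-\mathbf 1^TJ\mathbf 1\le\mu N .
$$

The second claim follows from $|(\mathbf 1^TJ)_b|\le\mu+\xi_b$.

(c) A user of another cell gains most if BS $b$ falls silent. If that BS contributes $y\le(1-1/C)I$, then

$$
\log\Big(1+\frac S{I-y}\Big)-\log\Big(1+\frac SI\Big)
=\log\Big(1+\frac{Sy}{(I-y)(I+S)}\Big)\le C\,\frac{Sy}{I(I+S)} .
$$

Thus $D_bF_a\le C|J_{ab}|$ for $a\ne b$. By concavity of the $V_m$ and by (7), the exact gain is at most

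$$
\sum_aw_aD_bF_a\le\sum_{a\ne b}(w_a-\tilde w_a)D_bF_a\le C\xi_b(w).\qquad∎
$$

## Appendix D: Proof of Theorem 2

By (5) and (10), $D_uF_j=-D_u\ell_{ju}$. Condition (7) therefore says that the convex function $\mathcal E_u$ has nonnegative directional derivatives at $\mathbf v_u$. So $\mathbf v_u$ minimizes it. Since $GM=G-\mathrm{Id}$, the minimum equals $1-1/G_{uu}=1-\mu$. This proves (12).

Now take any stable point satisfying (12). Fix $i$ and put $w_j=G_{ij}$. Then $w^TJ\ge0$ and $w^TJ\mathbf 1=1$. By (8) and (12),

$$
\sum_jw_j\ell_{ju}(\mathbf v)\ge w_u\mathcal E_u(\mathbf v)\ge(1-\mu)w_u
\qquad\text{for all }u\text{ and }\mathbf v\in\Pi_u .
\tag{16}
$$

Take a design attaining $\gamma'$ and multiply all its levels by $e^{-\theta}$. Mark the scaled design by tildes. Then $\tilde\gamma\ge e^{-\theta}\gamma'$. Also, $\tilde P_b\le e^{-\theta}P_b^{\max}<P_b$ whenever $\phi_b'>0$.

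Put $q_u=\tilde S_u/S_u$. Apply (16) to $\tilde{\mathbf v}_u$, multiply by $q_u$ and sum over $u$:

$$
(1-\mu)\sum_uw_uq_u
\le\sum_jw_j\Big(\frac{\tilde I_j-\sigma_j}{I_j}+\phi'_{b(j)}\Big)
=\sum_jw_j\frac{\tilde I_j}{I_j}-1 .
$$

The equality uses $(J\mathbf 1)_j=\sigma_j/I_j-\phi'_{b(j)}$. Since $\tilde I_j/I_j=q_j\gamma_j/\tilde\gamma_j$, we obtain

$$
\sum_jG_{ij}\,q_j\Big(1-\mu-\frac{\gamma_j}{\tilde\gamma_j}\Big)<0 .
\tag{17}
$$

(a) Some term of (17) is negative. For that $j$, we have $G_{ij}>0$ and $e^{-\theta}\gamma_j'\le\tilde\gamma_j<\gamma_j/(1-\mu)$. Proposition 1 gives $\gamma\in\mathcal R$.

(b) For $i\ne j$, the shares $g_{ij}S_j/I_i$ and $g_{ji}S_i/I_j$ are at most one. Their product is $\gamma_i\gamma_jg_{ij}g_{ji}\ge\kappa$, so each is at least $\kappa$. Together with $(GM)_{ii}<G_{ii}$, this gives

$$
M_{ij}\ge\kappa\quad(i\ne j),\qquad \sum_{j\ne i}G_{ij}\le\frac{G_{ii}}\kappa .
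\tag{18}
$$

Next, multiply the inequalities $\tilde g_{ij}\tilde S_j\le\tilde S_i/\tilde\gamma_i$ and $g_{ji}S_i\le S_j/\gamma_j$. Since $\tilde\gamma_i\ge e^{-\theta}\gamma_i$, this yields $q_j/q_i\le e^\theta/\kappa$.

Every bracket in (17) is at least $-(e^\theta-1+\mu)$. Isolating the term $j=i$ gives

$$
1-\mu-e^\theta\frac{\gamma_i}{\gamma_i'}<\frac{e^\theta(e^\theta-1+\mu)}{\kappa^2}.
$$

The claim follows from $e^{-\theta}(1-\mu)\ge1-\theta-\mu$ and $e^\theta-1\le2\theta$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: Settling.* Fix the shapes and suppose that $F(\bar x)>r$. We show that (13) converges from every $x\le\bar x$ to a stable point $x^*\le\bar x$. The monotonicity argument follows [14].

The $u$th component of the map (13) is $r_u+\log I_u$ plus the budget penalty. The map is monotone and bounded below by $\underline x=r+\log\sigma$. The orbit of $\underline x$ increases and that of $\bar x$ decreases, so both converge to rest points below $\bar x$. After one step, the orbit of $x$ lies between $\underline x$ and $\bar x$. It remains to show that the two limits are stable and equal.

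Each $F_u$ is concave in $x$, because log-sum-exp is convex and $\phi$ is convex and nondecreasing. At any rest point $x^*\le\bar x$,

$$
J(x^*)(\bar x-x^*)\ge F(\bar x)-r>0,
$$

so $x^*$ is stable. For two such points, concavity gives $J(x^1)(x^2-x^1)\ge0$, and hence $x^2\ge x^1$. By symmetry they coincide.

*Step 2: One move creates room for every stream.* Let stream $u$ move toward $\mathbf v'$ from a stable point $x$ with $r\ge r^0$. We construct $\bar x\ge x$ such that, with the new shape,

$$
F(\bar x)>r+\delta\mathbf 1 .
\tag{19}
$$

Since $\gamma_j\ge e^{r_j}\ge e^{r_j^0}$, condition (A1) gives (18). Let $\ell'=(\ell_{ju}(\mathbf v'))_j$, and let $\mathbf e_u$ be the $u$th unit vector. Define

$$
c=\frac{\mu\kappa}2,\qquad
\beta=\frac{\big(G(c\mathbf 1+\ell')\big)_u}{G_{uu}},\qquad
z=G(c\mathbf 1+\ell'-\beta\mathbf e_u).
$$

By (18), $\beta\le c(1+1/\kappa)+1-\mu\le1$. By construction, $z_u=0$ and

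$$
z-Mz=c\mathbf 1+\ell'-\beta\mathbf e_u .
\tag{20}
$$

The rows $j\ne u$ of (20) give $J_{-u}z_{-u}>0$, so $z\ge0$. They then give $\ell_j'\le z_j$ for $j\ne u$. Row $u$ gives $(Mz)_u+\ell_u'\le1$. By (18), this implies $z_j\le1/\kappa$ for all $j$, and also $\ell_u'\le1$. With $y=z+\mathbf e_u$, we conclude that

$$
0\le y\le\kappa^{-1}\mathbf 1,\qquad
0\le\ell'\le\kappa^{-1}\mathbf 1,\qquad
y-Mz-\ell'\ge c\mathbf 1 .
\tag{21}
$$

Set $\bar x_j=x_j+\log(1+ty_j)$. For $f=g_{ju}$ or $f=\rho_u$, convexity and nonnegativity give

$$
(1+t)f\big((1-t)\mathbf v_u+t\mathbf v'\big)\le f(\mathbf v_u)+t(1+t)f(\mathbf v').
$$

At $\bar x$, the interference is therefore at most $I_j(1+\alpha_j)$ and the power is at most $P_b(1+\omega_b)$, where

$$
\alpha_j=\frac t{I_j}\Big[\sum_ig_{ji}S_iz_i+(1+t)g_{ju}(\mathbf v')S_u\Big],
$$

$$
\omega_b=\frac t{P_b}\Big[\sum_{i:\,b(i)=b}\rho_iS_iz_i+(1+t)\mathbb 1\{b(u)=b\}\rho_u(\mathbf v')S_u\Big].
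$$

By (A2) and (21), $\omega_b\le3t/\kappa$. By (10),

$$
\alpha_j+\phi'_{b(j)}\omega_{b(j)}=t\big[(Mz)_j+(1+t)\ell_j'\big].
$$

We now use $s-s^2/2\le\log(1+s)\le s$ for $s\ge0$, the monotonicity of $\phi$, and the fact that $\phi'$ is $1/\theta$-Lipschitz. They give

$$
\begin{aligned}
F_j(\bar x)-r_j
&\ge ty_j-\frac{t^2y_j^2}2-\alpha_j-\phi'_{b(j)}\omega_{b(j)}-\frac{\omega_{b(j)}^2}{2\theta}\\
&\ge tc-\frac{6t^2}{\theta\kappa^2}
=\frac{\mu^2\theta\kappa^4}{96}>\delta .
\end{aligned}
$$

This proves (19). By Step 1, the queues settle at a stable point below $\bar x$.

*Step 3: Every sweep contains a move.* Suppose that a sweep contains none. Then all streams are tested at the same stable point, and (12) holds there. The budget penalty is below $\theta/2$ by Appendix B, so

$$
\gamma_j\le e^{r_j+\theta/2}\le e^{\theta/2}\gamma_j^{\min}.
$$

The assumed $\gamma'\in\mathcal R$ then dominates $e^\theta\gamma/(1-\mu)$. This contradicts Theorem 2(a).

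*Step 4: Raising the targets.* Let $\bar x$ come from the last move of the sweep. By (19), $F(\bar x)$ also exceeds the raised targets. The current levels are at most $\bar x$, so Step 1 applies again.

By induction, every settled point is stable, and Proposition 1 places it within the budgets. After $T$ sweeps, $r=\log\gamma^{\min}$, and hence $\gamma\ge\gamma^{\min}$. ∎

## Appendix F: Proof of Proposition 2

Let all noise powers be one and all budgets be $P=4\Omega^2$. BSs 2 and 3 have one antenna and unit direct gain, and they cause no interference. BS 1 has two antennas, with channels $(1,1)$, $(1,0)$ and $(0,1)$ to users 1, 2 and 3.

The first QoS vector is $\Omega^{-1}(P,P,P/(1+P))$. The second exchanges users 2 and 3. The beams $(0,\sqrt P)$ and $(\sqrt P,0)$ at BS 1 attain $\Omega$ times these two vectors, respectively.

Let $(a_1,a_2)$ be the beam chosen by BS 1. Success on either vector requires $|a_1+a_2|^2\ge4\Omega$. The first also requires $|a_1|^2\le\Omega-1$, and the second requires $|a_2|^2\le\Omega-1$. No beam satisfies all three conditions.

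The observations of BS 1, and hence its beam, have the same law in both cases. One of the two success probabilities is therefore at most $1/2$. ∎
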